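# A Lower Bound for Branch-and-Cut with General Disjunctions on the Random Euclidean Pickup and Delivery Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-cut algorithms for the edge formulation of the pickup and delivery travelling salesman problem (PDTSP), when the endpoints of the $n$ requests are independent uniform points in a square. The algorithm may branch on arbitrary split disjunctions and add arbitrary split cuts. It may also add any valid inequality that relies on at most $n^\delta$ precedence constraints, any valid integral inequality that no Hamiltonian tour violates by more than $n^\delta$, and any lifted order matching constraint. This covers all facets of the travelling salesman polytope and all the classes in Dumitrescu's study of the PDTSP polytope. We prove that for every $\eta>0$ there is $\delta>0$ such that, with high probability, $\Omega(2^{n^\delta})$ nodes and cuts are needed to raise the lower bound above $1+\eta$ times the length of the shortest tour that ignores precedence. For small $\eta$ the optimum lies above this value, so the bound also applies to solving the instance.

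**Keywords.** Travelling salesman problem, pickup and delivery, branch-and-cut, general disjunctions, random instances.

## 1 Introduction

The travelling salesman problem (TSP) asks for a shortest tour through a set of points. In the pickup and delivery travelling salesman problem (PDTSP) the points are grouped into $n$ requests, and the pickup of each request has to be visited before its delivery. This is the dial-a-ride problem with one vehicle, unlimited capacity and no time windows.

The polyhedral approach to the PDTSP began with Ruland and Rodin [21]. Related inequalities were found by Balas, Fischetti and Pulleyblank [2] and by Cordeau [5]. Dumitrescu [8] determined the dimension of the PDTSP polytope and three classes of its facets, with a branch-and-cut algorithm as the goal. The resulting algorithm [9] solves instances with up to 35 requests, whereas TSP instances with thousands of vertices are routine (see [19]). It is natural to ask whether more TSP facets, further inequalities of the known kind, general-purpose cuts or better branching could make the method efficient on typical instances.

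Two kinds of lower bounds are related to this question. For the random Euclidean TSP, Frieze and Pegden [12] proved that branch-and-bound with the Held–Karp bound needs $\exp(n/\mathrm{polylog}\,n)$ nodes. Pegden and Sevekari [20] extended this to combs of bounded size. Both results concern branching that includes or excludes edges.

Branching on general disjunctions $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$ is much more powerful, and it simulates Chvátal–Gomory and other split cuts [3, 14]. Here the lower bounds of [6, 7], which include worst-case TSP instances, count the constraints of the formulation that a proof must use. Gläser and Pfetsch [14] gave the first bounds that are superpolynomial in the size of the formulation, for clique-colouring systems and for random formulas of logarithmic width. We know of no published bound for general disjunctions on a random Euclidean routing problem.

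In this paper we prove such a bound for the edge formulation of the PDTSP with uniform random points. We allow general disjunctions with unrestricted coefficients, the whole TSP polytope, and the large class of PDTSP inequalities described in Definition 2.3. With high probability, $\Omega(2^{n^\delta})$ steps are needed to improve on the plain TSP bound by any fixed factor (Theorem 6.6). We also show that the optimum does exceed the TSP bound by a fixed factor (Proposition 3.1). This would follow from an asymptotic formula of Stein [23], but Haimovich [15] refuted that formula, so we give a direct proof.

We construct a family of short tours whose edges are chosen independently by two parties. On this family, each permitted inequality either is almost never violated, or can only detect cyclic precedences within a small region. We then show that a small tree cannot exclude the whole family using such information.

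The last step builds on known methods. Lemma 6.2 is a version of the simulation of Gläser and Pfetsch [14], written with the triangles of [13]. Lemma 6.5 adapts the bottleneck counting of Haken and Cook [16], in the form used by Sokolov [22]. Dividing a random instance between two parties goes back to [11, 17], and we use local sparsity in the spirit of [1]. The new ingredients are the family of tours and the analysis of valid inequalities on it.

## 2 Definitions and notation

We use the model of [8, 21]. The graph $G=(V,E)$ has depots $0$ and $2n+1$, pickups $1,\dots,n$ and deliveries $n+1,\dots,2n$. It is complete on the pickups and deliveries. Vertex $0$ is adjacent to the pickups, vertex $2n+1$ is adjacent to the deliveries, and the two depots are adjacent.

A *tour* is a Hamiltonian cycle containing the edge $(0,2n+1)$. We read it as a path from $0$ to $2n+1$ and identify it with its incidence vector $x$. It *respects* request $i$ if it visits $i$ before $n+i$, and it is *feasible* if it respects all requests. Thus a tour need not be feasible. An inequality is *valid* if all feasible tours satisfy it. We write $x(S)$ for the sum of $x_e$ over the edges with both ends in $S$.

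**Assumption 2.1** *The pickups and deliveries are independent uniform points of $[0,1]^2$. Both depots lie at one fixed point of the square. The vector $\ell$ gives the Euclidean edge lengths.*

Let $\mathrm{TSP}_n$ be the minimum of $\ell x$ over all tours, and let $\mathrm{OPT}_n$ be the minimum over feasible tours. We write w.h.p. for "with probability tending to 1 as $n\to\infty$". Besides the Chernoff and Efron–Stein inequalities, we need three classical facts.

- **(F1)** Any $m$ points of the unit square lie on a cycle of length at most $\sqrt{2m}+O(1)$ [10].
- **(F2)** The shortest cycle through $m$ independent uniform points has length $(\beta+o(1))\sqrt m$ w.h.p., where $\beta>0$ is a constant [4]. For our $m=2n$ points this length differs from $\mathrm{TSP}_n$ by $O(1)$.
- **(F3)** Cut the square into $q^2$ equal square cells. The shortest cycles through the points of the individual cells have total length at most that of a shortest cycle through all the points, plus $O(q)$ [18].

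**Definition 2.2** *Let $ax\ge b$ be valid. Its* order *is the least size of a set $Q$ of requests such that every tour respecting $Q$ satisfies it. If $a$ and $b$ are integral, its* deficit *is $b-\min\{ax: x\text{ is a tour}\}$.*

The *lifted order matching constraints* [5, 8] are
$$x(H)+\sum_{j=1}^m x(W_j)\le |H|+\sum_{j=1}^m|W_j|-2m. \tag{1}$$
Here none of the sets contains a depot, the teeth $W_j$ are disjoint, and $W_j$ contains both ends of a request $i_j$. Either $H\cap W_j=\{i_j\}$ for all $j$, or $H\cap W_j=\{n+i_j\}$ for all $j$.

**Definition 2.3** *A valid inequality is $r$-*admissible *if it has order at most $r$, or is integral with deficit at most $r$, or has the form (1).*

The definition does not bound the size of the coefficients or of the support, and it does not require efficient separation.

**Proposition 2.4** *Every inequality satisfied by all tours is $0$-admissible. Every inequality in Section 4 of [8] is $7$-admissible, as is its image under the exchange of pickups and deliveries.*

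**Proof.** The inequalities of the first kind have order $0$. For the others we use the numbering of [8], reading the right-hand sides of its (8) and (20) with a plus sign before the sum.

Its (7) and (8) have our form (1). By the degree and subtour elimination constraints, its (5), (6) and (10) have deficit at most 1, while its (9), (11) and (20) have deficit at most 2. Its (16) bounds a sum of eleven variables by 4. Exchanging pickups and deliveries preserves deficits and the class (1). ■

**Definition 2.5** *A* branching tree *is a rooted binary tree in which the two edges below each inner node are labelled $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$, for some $\pi\in\mathbb Z^E$ and $\pi_0\in\mathbb Z$. It* refutes *a finite linear system if, for every leaf, the system and the labels above that leaf have no common real solution.*

*An $r$-*certificate *for the bound $U$ is a branching tree that refutes a system consisting of $\ell x\le U$ and finitely many $r$-admissible inequalities. Its* size *is its number of leaves.*

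**Observation 2.6** *Suppose that a branch-and-cut run on the variables $x$ proves a lower bound greater than $U$, using split disjunctions, $r$-admissible inequalities and rational split cuts. If it has $s$ leaves and derives $s'$ split cuts, then there is an $r$-certificate for $U$ of size at most $s+2s'$.*

Indeed, scale a split cut to an integral inequality $gx\ge g_0$. Where the cut is derived, branch on $gx\le g_0-1\ \vee\ gx\ge g_0$. The split that produced the cut closes the first branch with two leaves. Chvátal–Gomory, Gomory mixed-integer and lift-and-project cuts are all split cuts.

## 3 The cost of the precedence constraints

This section is independent of the following ones. It is used only in Corollary 6.7.

**Proposition 3.1** *There is a constant $\gamma>0$ such that $\mathrm{OPT}_n\ge(1+\gamma)\mathrm{TSP}_n$ w.h.p.*

**Proof.** We show that there are too few nearly shortest cycles for one of them to be feasible.

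Put $m=2n$ and scale the square to side $\sqrt m$. Let $X_v$ be the points and let $\ell^*$ be the length of a shortest cycle through them. By (F1), $\ell^*\le2m$ for large $m$. Fix $\lambda\ge12$, and choose a Hamiltonian cycle on these points with probability $e^{-\lambda\,\mathrm{len}}/Z$. Write $\langle\cdot\rangle$ for the mean under this distribution, and $\mathrm{Ent}=\ln Z+\lambda\langle\mathrm{len}\rangle$ for its entropy. Then
$$\langle\mathrm{len}\rangle\le\ell^*+\mathrm{Ent}/\lambda,\qquad \#\{\text{cycles of length}\le\ell^*+s\}\le e^{\mathrm{Ent}+\lambda s}. \tag{2}$$

**1. A bound on the entropy.** For a point $v$ and a pair $e$ of other points, let $p_e$ be the probability that $e$ is the pair of neighbours of $v$. Let $r_e$ be the sum of the distances from $v$ to the points of $e$. Put $u_v=1-\max_ep_e$ and $u=\mathbb E u_v$. For $t>0$ put $Q_v=\sum_{w\ne v}e^{-t|X_v-X_w|}$, so that $\mathbb EQ_v\le2\pi/t^2$.

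Any distribution on the pairs $e$ has entropy at most $t$ times the mean of $r_e$, plus $\ln\sum_ee^{-tr_e}$. Apply this after conditioning on $e$ not being a chosen most likely pair. With $h_2$ the binary entropy function, the entropy of $(p_e)$ is at most
$$h_2(u_v)+t\sum_ep_er_e+2u_v\ln(1+Q_v).$$
The neighbour pairs determine the cycle, so we may sum over $v$. Using $\ln(1+Q)\le\sqrt Q$ and the Jensen and Cauchy–Schwarz inequalities, we get
$$\mathbb E\,\mathrm{Ent}\le m\,h_2(u)+6m\sqrt u/t+2t\,\mathbb E\langle\mathrm{len}\rangle. \tag{3}$$
For $t=1$, (2) and (3) give $\mathbb E\langle\mathrm{len}\rangle\le3m$.

**2. We have $u\to0$ as $\lambda\to\infty$, uniformly for large $m$.** Note that $u_v\le\sum_{e\ne f}p_ep_f$. Cut the square into equal tiles with side in $[1,2)$. Call a point other than $X_v$ *near* if it is within distance $D$ of the tile containing $X_v$.

By Step 1 and Markov's inequality, $v$ has a neighbour that is not near with probability at most $6/D$. By first moment bounds, except with probability $O(1/D)$ there are at most $D^3$ near points and they are pairwise at least $D^{-2}$ apart. Condition on the tile and on such a configuration of the other points. Then $X_v$ is uniform in the tile.

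For distinct pairs $e,f$ of near points, let $g=r_e-r_f$, viewed as a function of $X_v$. There is a number $s$ not depending on $X_v$ such that
$$p_ep_f\le\min(p_e/p_f,\ p_f/p_e)=e^{-\lambda|g(X_v)-s|}.$$
The function $g$ is real-analytic outside at most four points. It is not constant, since it is not differentiable at a point of $e\setminus f$. Hence its level sets have measure zero.

It follows that the mean of $e^{-\lambda|g-s|}$ over the tile tends to $0$, uniformly over $s$ and over the configurations considered. Otherwise, take a sequence of counterexamples with $\lambda\to\infty$ and translate the tiles to the origin. Pass to a subsequence along which the tile, the points of $e$ and $f$, and $s\in[-\infty,\infty]$ converge. The limiting pairs are distinct because the points are separated. Dominated convergence then gives a contradiction.

Letting first $\lambda$ and then $D$ tend to infinity proves the claim.

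**3. Conclusion.** By (3) and Step 2, we can fix $t$ and then $\lambda$ so that $\mathbb E\,\mathrm{Ent}\le m/20$. By (2), with probability at least $1/2$ there are at most $e^{m/5}$ cycles of length at most $\ell^*+m/(10\lambda)$. Each of them gives $2m$ directed Hamiltonian paths.

Given the unordered pair of locations of every request, such a path respects all requests with probability $2^{-m/2}$. Since $2m\,e^{m/5}2^{-m/2}\to0$, with probability at least $1/3$ none of these paths does so. Returning to the unit square, $\mathrm{OPT}_n$ then exceeds the length of the shortest cycle by at least $\sqrt m/(10\lambda)$.

Deleting request $i$ changes either of these two lengths by at most
$$2\min_{j\ne i}\big(|X_i-X_j|+|X_{n+i}-X_{n+j}|\big),$$
because its ends can be inserted next to those of request $j$. This is comparable to a nearest neighbour distance in $[0,1]^4$, so its second moment is $O(n^{-1/2})$. By the Efron–Stein inequality, both lengths have variance $O(\sqrt n)$. Their difference is therefore $\Omega(\sqrt n)$ w.h.p., and (F2) completes the proof. ■

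## 4 A family of short tours

**Notation 4.1** *Fix $0<\varepsilon<1/10$. We will choose a constant $\mu_0$ large in terms of $\varepsilon$, and then a constant $C$ large in terms of $\varepsilon$ and $\mu_0$. Throughout, $n$ is sufficiently large.*

- *The first $\lceil\varepsilon n\rceil$ requests are* reserved, *and their pickups are* auxiliary *vertices. The $N$ endpoints of the other requests are* ordinary *vertices.*
- *The square is cut into $q^2$ equal cells, where $q$ is a power of two with $\mu_0\le N/q^2<4\mu_0$. We take $\mu_0\ge2/\varepsilon$, so that $q\le\sqrt{\varepsilon n}$.*
- *$L$ is the largest odd integer not exceeding $(1-\varepsilon)N/q^2$.*
- *We put $\kappa=1/(10C)$ and choose $K=2^h$ with $n^{\kappa/100}\le K<2n^{\kappa/100}$. Finally,*
$$T=K^6,\qquad R=K^{12},\qquad M=K^{38},\qquad\Lambda=\lceil\ln^2n\rceil.$$

### 4.1 Slots

Give each cell $L$ ordinary slots and two auxiliary slots. We fill them with distinct vertices of the corresponding kind. At step $j=0,1,\dots,\log_2q$, inside every dyadic square of $4^j$ cells, match as many empty slots as possible with unassigned vertices located in that square. Break ties using locations only. All slots are filled by the last step.

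For estimating lengths, imagine that each vertex assigned after step $0$ is moved into the cell of its slot. Put it on top of a vertex of the same kind assigned there at step $0$ if there is one, and at the centre otherwise.

**Lemma 4.2** *If $\mu_0$ is large enough, the total distance moved is at most $2q$ w.h.p.*

**Proof.** Consider one kind of vertex, with mean $\mu\ge\varepsilon\mu_0/2$ per cell. Each cell has at most $(1-\varepsilon)\mu$ slots of this kind. After step $j$, the number of empty slots in a dyadic square of $4^j$ cells is the positive part of its number of slots minus its number of vertices. By the Chernoff bound, the total number $U_j$ of empty slots satisfies
$$\mathbb EU_j\le q^2\mu\exp(-\varepsilon^2\mu4^j/2).$$
The distance moved is at most $\sum_j3\cdot2^jU_j/q$, whose mean is at most $q/2$ for large $\mu_0$.

W.h.p. the terms with $2^j>\ln n$ vanish. The sum of the other terms changes by $O(\ln n/q)$ when one point is resampled, so its variance is $O(\ln^2n)$. Hence it is at most $q$ w.h.p. ■

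Order the ordinary slots of each cell along a shortest path through their moved vertices. By (F3), these paths have total length at most $\mathrm{TSP}_n+O(q)$.

None of these choices depends on how the ordinary points are grouped into requests. Conditionally on the locations, the requests therefore form a uniformly random oriented perfect matching of the $N$ ordinary points.

### 4.2 Zones, strands and towers

Partition the cells into *zones*, which are rectangles of $K$ rows and $M$ columns. Number the rows of a zone $0,\dots,K-1$, and let $\oplus$ denote bitwise addition modulo 2.

**Towers.** A *hub* is an ordered pair of auxiliary vertices, its *entry* and its *exit*. To insert a path in a hub means to go from the entry along that path to the exit. A hub in which nothing is inserted is traversed by a single edge.

Each zone has hubs $(r,t)$ for $0\le r\le R$ and $1\le t\le T$, which form its *tower*. It also has two hubs $(0,0)$ and $(0,T+1)$. These hubs need at most $K^{19}$ vertices, which we take one per cell from the first cells of row $0$.

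Given permutations $\pi_1,\dots,\pi_R$ of $\{1,\dots,T\}$, insert hub $(r,t)$, together with its contents, in hub $(r-1,\pi_r(t))$. Thus the top hub $(R,t)$ is nested inside hub $(0,\pi_1\cdots\pi_R(t))$. Each zone has its own permutations.

**Layers.** A *layer* is a list of $K$ vertices, indexed by the rows. Let $D_{c,i}$ consist of the $i$-th ordinary vertices of the cells in column $c$. For $0\le c<M$, the *joint* $F_c$ consists of one auxiliary vertex from each cell in column $c+1$. The joint $F_M$ consists of the other auxiliary vertices of column $M$. Joints and hubs use different vertices. The layers of the zone are, in order,
$$\text{In},\ F_0,\ D_{1,1},\dots,D_{1,L},\ F_1,\ D_{2,1},\dots,D_{M,L},\ F_M,\ \text{Out},$$
where In and Out list the entries and the exits of the hubs $(R,1),\dots,(R,K)$.

Between consecutive layers there is a *transition*. If it has *shift* $\sigma$, it joins the vertex with index $\rho$ to the vertex with index $\rho\oplus\sigma$, for every $\rho$. The transitions belong alternately to two parties, $A$ and $B$. In particular, each party owns one of the two transitions at every joint. The shifts are random, as follows.

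1. Between two ordinary layers the shift is $1$ with probability $1/L$, and $0$ otherwise.
2. The *level* of $F_c$, for $c<M$, is the largest $j\le h$ such that $4^{j-1}$ divides $c$. Both shifts at a joint of level $j$ are uniform in $\{0,\dots,2^j-1\}$.
3. At $F_M$, the shift of each party is the $\oplus$-sum of its other shifts in the zone.

The shifts in 1 and 2 are called *free*, and they are all independent. Note that every zone has at least two joints of level $h$. By rule 3, the transitions form $K$ disjoint paths, each joining the entry and the exit of the same top hub. We call these paths *strands*.

**Tours.** A zone is either *active* or *sorted*. In an active zone we use the strands. In a sorted zone we instead insert the pickups of the layers $F_c,D_{c,i}$ in hub $(0,0)$, and their deliveries in hub $(0,T+1)$. Both are listed in a fixed serpentine order of the cells.

Order the zones along a shortest path through their corners at row $0$, column $1$. *Pass* $t$ is the concatenation, in this order, of the hubs $(0,t)$ of all zones with their contents. A vertex that lies in no layer and no hub is *unused*. Our tour is
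$$(0,\ \text{unused pickups},\ \text{pass }0,\ \text{pass }1,\dots,\text{pass }T+1,\ \text{unused deliveries},\ 2n+1),$$
where each group of unused vertices follows a shortest path.

The *state* $s_z$ of zone $z$ is either "sorted", or "active" together with the shifts. Every choice of states and permutations gives a tour, and its incidence vector has the form
$$x=x_0+\sum_{z,r}x_{z,r}(\pi_{z,r})+\sum_zx_z(s_z). \tag{4}$$

A *frame* specifies all the permutations and the set of sorted zones. Given a frame, let $X$ and $Y$ be the probability spaces of the shifts of $A$ and of $B$ in the active zones. The tour determined by $(\xi,\zeta)\in X\times Y$ has the form
$$x(\xi,\zeta)=x^A(\xi)+x^B(\zeta). \tag{5}$$

**Observation 4.3** *These tours respect every request, except possibly those whose two ends are ordinary vertices on strands of active zones.*

Indeed, reserved deliveries come after all pickups. A pickup that is unused or in pass $0$ precedes all deliveries. A delivery that is unused or in pass $T+1$ follows all ordinary pickups.

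**Lemma 4.4** *Assume the conclusion of Lemma 4.2, and fix a frame in which the proportion of sorted zones is at most $1/L$. There are subsets of $X$ and of $Y$, each of probability at least $9/10$, on whose product*
$$\ell x(\xi,\zeta)\le\mathrm{TSP}_n+c_0\sqrt{\varepsilon n}.$$
*Here $c_0$ is an absolute constant.*

**Proof.** All implied constants in this proof are absolute. At an error of at most $4q$, we may use the moved positions. There are $q^2/(KM)$ zones, so a cost of $O(KM/q)$ per zone adds up to $O(q)$.

There are $O(\varepsilon n)$ unused vertices, and by (F1) they cost $O(\sqrt{\varepsilon n})$. Every hub lies within $O(K^{19}/q)$ of the corner of its zone. So the edges among the hubs of one zone cost $O(K^{38}/q)=O(M/q)$. By (F1), the edges joining different zones or passes cost
$$O\big(T(1+q/\sqrt{KM}+qK^{19}/(KM))\big)=O(q).$$
Each sorted zone costs $O(LKM/q)$, so together they cost $O(q)$.

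In an active zone, the four transitions at $F_0$ and $F_M$ cost $O(KM/q)$, whatever their shifts. If all the remaining transitions have shift zero, they consist of the cell paths and a further length $O(1/q)$ per cell. The total so far is at most $\mathrm{TSP}_n+O(\sqrt{\varepsilon n})$.

Finally, we add the lengths of the remaining transitions that have a nonzero shift. For either party, their expected length in one zone is
$$O\Big(ML\cdot\frac1L\cdot\frac Kq+\sum_{j=1}^h\frac M{4^{j-1}}\cdot\frac{2^jK}q\Big)=O(KM/q).$$
Markov's inequality, applied separately to each party, gives the result. ■

### 4.3 Chains of requests

A *link* is an ordered pair of distinct ordinary slots of one zone that lie on a common strand for some choice of shifts. A choice for which they do so *realises* the link.

For a link $e$, consider the $\oplus$-sum of the shifts of $A$ between its two layers. Let $p_A(e)$ be the largest probability with which this sum takes any one value. Then $p_A(e)\ge1/K$. For any fixed shifts of $B$, the link is realised with probability at most $p_A(e)$. Define $p_B(e)$ in the same way.

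**Lemma 4.5** *If $C$ is large enough, then $\sum_ep_A(e)^C\le(2-\varepsilon)N$, where the sum is over all links. The same holds for $B$.*

**Proof.** Fix the first slot of the link. There are three cases.

- If no transition of $A$ lies between the two slots, they are separated by a single transition of $B$ between ordinary layers. There are at most two such links.
- There are at most $2L$ other links that cross no joint. Each has $p_A\le1-1/L$.
- If the highest joint crossed has level $j$, then $p_A\le2^{-j}$. For $j<h$, fewer than $4^j$ joints are crossed and at most $2^j$ rows can be reached. For $j=h$, the zone has $L2^{39h}$ ordinary slots in all. Either way there are at most $2L\,2^{39j}$ such links.

There are at most $(1-\varepsilon)N$ ordinary slots, and $L<4\mu_0$. For large $C$ the sum is therefore at most
$$(1-\varepsilon)N\Big(2+2L(1-1/L)^C+2L\sum_{j\ge1}2^{(39-C)j}\Big)\le(1-\varepsilon)(2+\varepsilon)N\le(2-\varepsilon)N.$$
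The argument for $B$ is identical. ■

**Definition 4.6** *A* chain *is a nonempty sequence of distinct requests, with all ends in ordinary slots, such that the delivery of each request and the pickup of the next form a link. It goes from the zone of its first pickup to the zone of its last delivery. Its values $p_A$ and $p_B$ are the products of those of its links. It is* light *if $\max(p_A,p_B)\ge n^{-\kappa}$.*

A chain with one request is light, and so is every consecutive part of a light chain.

**Definition 4.7** *A zone $z$ is* bad *if there is a light chain from $z$ to $z$, or if there are two light chains with no common request from $z$ to the same zone. Otherwise it is* good. *A set $I$ of zones is* closed *if every light chain from a zone of $I$ to a zone of $I$ has all its links in zones of $I$.*

An intersection of closed sets is closed. Hence every set $I_0$ of zones has a least closed superset $\mathrm{cl}(I_0)$. The empty set is closed.

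**Proposition 4.8** *The following statements hold w.h.p.*

i. *Every light chain has fewer than $\Lambda$ requests.*

ii. *The proportion of bad zones is $o(1)$.*

iii. *Every set $I_0$ of at most $K^2$ zones satisfies $|\mathrm{cl}(I_0)|\le4\Lambda|I_0|$.*

**Proof.** Put $\nu=1/((2-\varepsilon/2)N)$. Any $m\le\sqrt n$ prescribed disjoint ordered pairs of ordinary slots are all requests with probability
$$\prod_{i=1}^m\frac1{2(N-2i+1)}\le\nu^m.$$
A *candidate* is a sequence of disjoint ordered pairs of slots that would be a light chain if the pairs were requests. Give a candidate with $m$ pairs the weight $\nu^m$.

Every candidate satisfies $n^{1/10}(p_A^C+p_B^C)\ge1$. It is determined by its first slot, its last slot and its links. By Lemma 4.5, the candidates with $m$ pairs from one given zone to another, or to itself, have total weight at most
$$2n^{1/10}(LKM)^2\,\nu\,\big((2-\varepsilon)N\nu\big)^{m-1}=O(n^{-4/5})\,(1-\varepsilon/4)^{m-1}. \tag{6}$$
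The sum of (6) over all $m$ is at most $n^{-3/4}$.

Taking $m=\Lambda$ in (6) and summing over at most $n^2$ pairs of zones proves (i). From now on we count only candidates with fewer than $\Lambda$ pairs. They make a given zone bad with probability at most $n^{-3/4}+n\cdot n^{-3/2}$. Markov's inequality gives (ii).

If $I$ is not closed, it has an *ear*: a light chain from $I$ to $I$ with at least one link and with all its links outside $I$. To find one, take a chain witnessing that $I$ is not closed, and keep a maximal run of links outside $I$ together with the adjacent requests.

Start with $I=I_0$, where $|I_0|=s\ge1$. As long as $I$ is not closed, add to it the zones of the links of an ear. Each request of a new ear has an end outside the current $I$, so different ears have no request in common. During the first $3s$ steps we have $|I|\le4s\Lambda$. Hence the probability that some such process lasts $3s$ steps is at most
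$$n^s\big((4s\Lambda)^2n^{-3/4}\big)^{3s}\le n^{-s/2}.$$
Summing over $1\le s\le K^2$ proves (iii). ■

**Assumption 4.9** *From now on the instance is fixed and satisfies the conclusions of Lemma 4.2 and Proposition 4.8. Probabilities refer only to the choice of a tour.*

## 5 Valid inequalities on the family

Choose a random frame as follows. All bad zones are sorted. Each good zone is sorted with probability $1/K$. The tower permutations are uniform, and all these choices are independent. Then choose the shifts as in Section 4.2.

We first show that a linear inequality is almost never able to exploit the order in which the strands are visited. Call a frame *flexible* for $a\in\mathbb R^E$ if, in every zone, the tower permutations can be changed to have any prescribed product without increasing $ax$. By (4), this property depends only on the frame, and changes in different towers can be combined.

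**Lemma 5.1** *For every $a\in\mathbb R^E$, the frame is flexible for $a$ with probability at least $1-e^{-K^2}$.*

**Proof.** Fix a zone $z$ and write $f_r(\pi)=a\,x_{z,r}(\pi)$. Fix also a permutation $\theta=\tau_s\cdots\tau_1$, where the $\tau_i$ are transpositions and $s<T$. We try to multiply the product of the tower by $\theta$, choosing new permutations $\pi_1',\pi_2',\dots$ in turn.

Suppose that
$$P:=\pi'_1\cdots\pi'_{r-1}=\tau_i\cdots\tau_1\,\pi_1\cdots\pi_{r-1}$$
with $i<s$. Put $\tau=P^{-1}\tau_{i+1}P$. If $f_r(\tau\pi_r)\le f_r(\pi_r)$, set $\pi'_r=\tau\pi_r$, which increases $i$ by one. Otherwise set $\pi_r'=\pi_r$. Once $i=s$, make no further changes.

The transposition $\tau$ depends only on $\pi_1,\dots,\pi_{r-1}$, and $\pi\mapsto\tau\pi$ is an involution. So each attempt succeeds with conditional probability at least $1/2$. Since $R=T^2$, we fail to reach $i=s$ with probability at most $e^{-R/8}$. A union bound over zones and over $\theta$ gives a failure probability of at most $n\,T!\,e^{-R/8}\le e^{-K^2}$. ■

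**Definition 5.2** *Fix a frame, a pair $(\xi,\zeta)$ and a set $J$ of zones. Form a digraph whose nodes are the strands of the active zones in $J$. For every request with both ends on such strands, draw an arc from the strand of its pickup to the strand of its delivery. The pair is $J$-*cyclic *if this digraph has a directed cycle.*

This property depends only on the shifts in $J$, and it is preserved when $J$ is enlarged. The digraph has no loops, because a good zone contains both ends of no request.

**Proposition 5.3** *Every $K$-admissible inequality $ax\ge b$ has at least one of the following properties.*

- *It is* rare: *the random tour violates it with probability at most $e^{-K^2/8}$.*
- *It is* local: *there is a set $J$ of at most $K^5$ zones such that, in every frame flexible for $a$, every pair violating it is $J$-cyclic.*

**Proof.** We begin with a remark. Suppose that the frame is flexible for $a$, that $|J|\le K^5$, and that the pair is not $J$-cyclic. There are at most $K^6=T$ strands in $J$. Number them in a topological order, and use flexibility to send each strand to the pass with its number. This does not increase $ax$, and the new tour respects every request with both ends on these strands. We call this operation *rescheduling* $J$.

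**1. Order at most $K$.** Let $Q$ be as in Definition 2.2. Let $J$ consist of the at most $2K$ zones whose ordinary slots contain an end of a request in $Q$. If the pair is not $J$-cyclic, reschedule $J$. By Observation 4.3, the resulting tour $x'$ respects $Q$. Thus $ax\ge ax'\ge b$, and the inequality is local.

**2. Deficit at most $K$.** Let $J$ be the set of good zones $z$ for which $a\,x_z(s_z)$ is not a constant function of the state.

**2a.** $|J|\le K^5$. If the pair is not $J$-cyclic, reschedule $J$ and make all other zones sorted. The second operation does not change $ax$. By Observation 4.3 the resulting tour is feasible, so again the inequality is local.

**2b.** $|J|>K^5$. Call a state of $z$ *wasteful* if it does not minimise $a\,x_z$. We claim that each $z\in J$ has a wasteful state with probability at least $K^{-3}$. This is clear if the sorted state is wasteful, or if all active states are.

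Otherwise $a\,x_z$ is not constant on the active states. Then two active states that differ in one free shift have different values. Say this shift belongs to $A$, and let $\sigma$ be its value in the more expensive state. Changing it affects only its own transition and the transition of $A$ at $F_M$. So the difference in cost depends only on the two values of the shift and on the sum $g$ of the other free shifts of $A$. Every active state with these values of $\sigma$ and $g$ is therefore wasteful. The sum $g$ is uniformly distributed, since it includes a shift at a joint of level $h$. These states have probability at least $\frac12K^{-2}$, which proves the claim.

Now let $x$ violate the inequality, and let $w$ be its number of wasteful zones in $J$. Replacing their states by minimising ones gives a tour $x'$. By integrality,
$$b-K\le ax'\le ax-w\le b-1-w,$$
so $w<K$. But $w$ is a sum of independent indicators with mean at least $K^2$. By the Chernoff bound, the inequality is rare.

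**3. Constraint (1).** Suppose that $H\cap W_j=\{i_j\}$ for all $j$. Let $\mathrm{runs}(S)$ be the number of maximal stretches of the tour within $S$. Then (1) says
$$\mathrm{runs}(H)+\sum_j\mathrm{runs}(W_j)\ge2m.$$
If $W_j$ is a single run and $i_j$ is not its last vertex, then a run of $H$ ends at $i_j$. So if (1) is violated, some tooth $W_j$ is a single run whose last vertex is $i_j$.

In that event $n+i_j$ precedes $i_j$. By Observation 4.3, both lie on strands of active zones. These zones are good, hence different. In the tower of the zone of $i_j$, let $(r,t_r)$, for $0\le r\le R$, be the hubs enclosing $i_j$. The tooth contains their entries but not their exits. No other hub of this tower has that property, since such a hub must enclose the last vertex of the run.

Thus the set $W_j$ determines $t_0,\dots,t_R$, and the event requires $\pi_r(t_r)=t_{r-1}$ for all $r\ge1$. It follows that (1) is violated with probability at most $nT^{-R}$, so it is rare. If instead $H\cap W_j=\{n+i_j\}$ for all $j$, the same argument applies to the first vertex of the run, with entries and exits exchanged. ■

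## 6 Size of branch-and-cut certificates

In Sections 6.1 and 6.2 we fix a frame in which all bad zones are sorted.

### 6.1 From trees to triangles

**Definition 6.1** *A* triangle *is a set $\{(\xi,\zeta)\in X\times Y:\alpha(\xi)<\beta(\zeta)\}$, where $\alpha$ and $\beta$ take values in a totally ordered set. A* derivation *from a family of triangles is a sequence of triangles, each of which belongs to the family or is contained in the union of at most two earlier ones.*

By (5), the pairs whose tours violate a given linear inequality form a triangle. We call it the *violation triangle* of the inequality. The next lemma uses the binary search idea of [14].

**Lemma 6.2** *If a branching tree with $S$ leaves refutes a system, then $X\times Y$ has a derivation from the violation triangles of the system, of length at most*
$$2(|E|+1)\,S^{\,1+\log_2(3n^2)}.$$

**Proof.** We use induction on $S$. If $S=1$, the theorems of Helly and Farkas show that $0\ge1$ is a nonnegative combination of at most $|E|+1$ of the inequalities. The violation triangles of these inequalities and of their partial sums form the required derivation.

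Let $S>1$. Let $g_1,g_2$ be the inequalities at the root, where the subtree below $g_1$ has at most $S/2$ leaves. Let $\Delta$ be the violation triangle of $g_2$. Since tours are integral, the violation triangle of $g_1$ is the complement $\Delta^c$. By induction there are derivations of $X\times Y$, of lengths $m_1$ and $m_2$, that use the additional triangles $\Delta^c$ and $\Delta$, respectively. We will turn the first into a derivation of $\Delta$ that uses no additional triangle.

Put $d=n^2$, so that $|X|+|Y|\le2^d$. Replacing values by their ranks, write $\Delta=\{u(\xi)<v(\zeta)\}$, where $u$ and $v$ are $d$-bit integers. Let $u_j$ and $v_j$ be their first $j$ bits, and put $\Delta_j=\{u_j<v_j\}$. Then $\Delta_0=\emptyset$, $\Delta_d=\Delta$ and $\Delta_{j+1}=\Delta_j\cup B_j$. Here $B_j$ is the set on which $u_j=v_j$, the next bit of $u$ is $0$, and the next bit of $v$ is $1$.

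Suppose that $\Delta_j$ has been derived. For each triangle $F=\{\alpha<\beta\}$ of the first derivation, put
$$F^*=\Delta_j\cup(F\cap B_j).$$
This is a triangle. To see this, compare $(u_j,\alpha')$ and $(v_j,\beta')$ lexicographically, where $\alpha'=\alpha$ if the next bit of $u$ is $0$ and $\alpha'=+\infty$ otherwise, while $\beta'=\beta$ if the next bit of $v$ is $1$ and $\beta'=-\infty$ otherwise.

The triangles $F^*$ can be derived in order:

- If $F\subseteq F'\cup F''$, then $F^*\subseteq F'^*\cup F''^*$.
- If $F$ is a violation triangle of the system, then $F^*\subseteq\Delta_j\cup F$.
- If $F=\Delta^c$ or $F=\emptyset$, then $F^*=\Delta_j$.

The last of them is $(X\times Y)^*=\Delta_{j+1}$, which is thus derived in at most $2m_1$ further steps.

Hence $\Delta$ has a derivation of length at most $3dm_1$, and $X\times Y$ has one of length at most $3dm_1+m_2$. The bound follows because $3d\,(S/2)^{\log_2(3d)}=S^{\log_2(3d)}$. ■

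### 6.2 Widths of triangles

**Lemma 6.3** *Let $I$ be a closed set of zones, and let $|J|\le2K^6$. There is a family $\mathcal C(I,J)$ of chains with the following properties.*

i. *Each chain has fewer than $\Lambda$ links. They lie in distinct active zones outside $I$.*

ii. *The sum of $p_A$ over the family is at most $1/2$.*

iii. *Every pair that is $J$-cyclic but not $I$-cyclic realises all the links of some chain in the family.*

*The same holds with $B$ in place of $A$.*

**Proof.** Take all light chains that lie entirely in active zones of $J$, have all their links outside $I$, and satisfy $p_A\le Kn^{-\kappa}$.

If two links of such a chain were in the same zone, the requests between them would form a light chain from that zone to itself. Active zones are good, so this cannot happen. Together with Proposition 4.8(i), this proves (i).

For (ii), we show that a chain of the family is determined by its first and last requests. Suppose that two different chains share these. Let $r$ be the request after which they first differ, and let $r'$ be the next request of the first chain that also lies on the second. The two portions strictly between $r$ and $r'$ have no common request and are not both empty.

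Let $z$ be the zone of the delivery of $r$. If one portion is empty, the other is a light chain from $z$ to $z$. Otherwise both are light chains from $z$ to the zone of the pickup of $r'$. In either case $z$ is bad, a contradiction. The sum in (ii) is therefore at most
$$(2K^6LKM)^2\,Kn^{-\kappa}=O(K^{91}n^{-\kappa})=o(1).$$

For (iii), take a simple directed cycle of strands in $J$. On each of its strands, the delivery of the incoming request and the pickup of the outgoing request form a realised link. At least one of the strands lies outside $I$.

If the cycle also meets $I$, a maximal run of strands outside $I$ gives a chain from $I$ to $I$ whose links are outside $I$. This chain is not light, since $I$ is closed. If the cycle avoids $I$, opening it at one strand gives a chain from a good zone to itself, which is again not light.

In both cases we have a chain with $p_A<n^{-\kappa}$ whose links are realised and lie outside $I$. Take its longest initial part with $p_A\ge n^{-\kappa}$. This part is light. Since every link has $p_A\ge1/K$, it also satisfies $p_A\le Kn^{-\kappa}$, so it belongs to the family. The proof for $B$ is identical. ■

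**Definition 6.4** *The* width *of a set of pairs is the least size of a set $J$ such that all these pairs are $J$-cyclic. It is infinite if there is no such $J$. A* row *of a set of pairs is obtained by fixing $\xi$, and a* column *by fixing $\zeta$.*

The empty set has width $0$. Width does not increase on passing to a subset, and the width of a union is at most the sum of the widths.

**Lemma 6.5** *Let $\Delta$ be a triangle, and let $X'\subseteq X$ and $Y'\subseteq Y$. Suppose that every column of $\Delta\cap(X'\times Y')$ has width at most $2K^6$. Then the set of $\xi\in X'$ whose rows have width greater than $K^6$ has probability at most $2^{-K}$ in $X$. The same holds with rows and columns exchanged.*

**Proof.** Write $\Delta=\{\alpha<\beta\}$. A *record* consists of a set $I_0$ of zones and an assignment $\varphi$ of the shifts of $A$ in the active zones of $I=\mathrm{cl}(I_0)$. Its probability is the probability that a random $\xi\in X$ extends $\varphi$.

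We construct $K$ generations of records, starting from the empty record. Each generation adds at most $\Lambda$ zones to $I_0$. By Proposition 4.8(iii), we always have $|I|\le4K\Lambda^2\le K^6$.

Consider a record. For $\xi$ extending $\varphi$, whether $(\xi,\zeta)$ is $I$-cyclic depends only on $\zeta$. Among the $\zeta\in Y'$ for which it is not, choose $\zeta^*$ with the largest value of $\beta$. If there is none, the record has no children.

Let $J$, with $|J|\le2K^6$, witness the width of column $\zeta^*$. For each chain $P\in\mathcal C(I,J)$, enlarge $I_0$ by the zones of the links of $P$. Take as children all extensions of $\varphi$ to the new closure that, together with $\zeta^*$, realise every link of $P$.

The links of $P$ lie in distinct zones outside $I$, and different zones are independent. So the children arising from $P$ have total probability at most $p_A(P)$ times that of their parent. By Lemma 6.3(ii), the total probability in generation $K$ is at most $2^{-K}$.

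It remains to show that if $\xi$ extends a record and its row has width greater than $K^6$, then $\xi$ extends a child. Since $|I|\le K^6$, there is $\zeta\in Y'$ such that $(\xi,\zeta)$ lies in $\Delta$ and is not $I$-cyclic. Then $\zeta^*$ exists and
$$\alpha(\xi)<\beta(\zeta)\le\beta(\zeta^*).$$
Thus $(\xi,\zeta^*)$ lies in column $\zeta^*$, so it is $J$-cyclic. It is not $I$-cyclic, so Lemma 6.3(iii) provides the child. The statement for columns follows in the same way, using $p_B$ and the smallest value of $\alpha$. ■

### 6.3 The lower bound

**Theorem 6.6** *For every $\eta>0$ there is $\delta>0$ such that the following holds w.h.p. under Assumption 2.1. Every $n^\delta$-certificate for the bound $(1+\eta)\mathrm{TSP}_n$ has size at least $2^{n^\delta}$.*

**Proof.** By (F2), we can fix $\varepsilon$ so that $c_0\sqrt{\varepsilon n}\le\eta\,\mathrm{TSP}_n$ w.h.p. Put $\delta=\kappa/200$, so that $n^\delta\le\sqrt K$. Fix an instance satisfying this inequality and Assumption 4.9.

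Suppose that there is a certificate with $S<2^{\sqrt K}$ leaves. By Helly's theorem, each leaf needs at most $|E|+1$ inequalities. We may therefore assume that the certificate uses a set $\mathcal A$ of at most $2^K$ admissible inequalities.

**1. Choice of the frame.** By Lemma 5.1, Proposition 4.8(ii) and Markov's inequality, a random frame has the following properties with probability $1-o(1)$.

- It is flexible for every inequality of $\mathcal A$.
- The proportion of sorted zones is at most $1/L$.
- The violation triangle of every rare inequality of $\mathcal A$ has probability at most $\omega=e^{-K^2/16}$ in $X\times Y$.

Fix such a frame. We will delete elements from $X$ and $Y$, writing $X'$ and $Y'$ for what remains. Probabilities are always taken in the original spaces.

**2. The initial triangles.** By Lemma 4.4, deleting sets of probability at most $1/10$ from $X$ and from $Y$ empties the violation triangle of $\ell x\le(1+\eta)\mathrm{TSP}_n$.

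Next consider the violation triangle of a rare inequality. Delete every $\xi$ whose row has probability greater than $\sqrt\omega$ in $Y$. These $\xi$ have total probability at most $\sqrt\omega$. The rows of a triangle are nested subsets of $Y$, so the union of the remaining rows has probability at most $\sqrt\omega$. Delete this union from $Y$. The triangle is now empty.

Over all rare inequalities, these deletions have probability at most $2^K\sqrt\omega=o(1)$. By Proposition 5.3, all other inequalities of $\mathcal A$ are local. So every violation triangle of the system, restricted to $X'\times Y'$, has width at most $K^5$.

**3. The derived triangles.** By Lemma 6.2, $X\times Y$ has a derivation of length $2^{O(\sqrt K\log n)}=o(2^K)$. We go through it in order, maintaining the following property: within $X'\times Y'$, every row and column of every triangle already treated has width at most $K^6$.

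The initial triangles have this property. Any other triangle is contained in the union of at most two earlier ones, so its rows and columns have width at most $2K^6$. Delete those of width greater than $K^6$. By Lemma 6.5, this removes probability at most $2^{-K}$ from each side. At the end, $X'$ and $Y'$ both have probability at least $9/10-o(1)$.

**4. The contradiction.** The last triangle is $X\times Y$. Choose any $\zeta\in Y'$. There is a set $J$ of at most $K^6$ zones such that $(\xi,\zeta)$ is $J$-cyclic for all $\xi\in X'$. Lemma 6.3 with $I=\emptyset$ shows that $X'$ has probability at most $1/2$, contradicting Step 3. ■

**Corollary 6.7** *There are constants $\gamma',\delta>0$ such that the following holds w.h.p. under Assumption 2.1. Consider any branch-and-cut run on the edge variables that uses split disjunctions, rational split cuts and $n^\delta$-admissible inequalities. If it proves a lower bound greater than $(1-\gamma')\mathrm{OPT}_n$, then its total number of nodes and split cuts is $\Omega(2^{n^\delta})$. In particular, this holds for every such run that solves the instance.*

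**Proof.** Take $\gamma$ from Proposition 3.1, and define $\gamma'$ by $(1-\gamma')(1+\gamma)=1+\gamma/2$. Then $(1-\gamma')\mathrm{OPT}_n\ge(1+\gamma/2)\mathrm{TSP}_n$ w.h.p. Apply Observation 2.6 and Theorem 6.6 with $\eta=\gamma/2$. ■

## 7 Conclusions and future work

We have shown that, on uniform random instances, branch-and-cut for the edge formulation of the PDTSP needs $2^{n^{\Omega(1)}}$ steps to certify any fixed fraction of the cost of precedence, as long as its problem-specific cuts are admissible. This remains true with the whole TSP polytope, all the inequalities of [8], and the best possible choice of split disjunctions and split cuts.

Some restriction on the cuts is unavoidable, since $\ell x\ge\mathrm{OPT}_n$ is itself valid. Theorem 6.6 shows that an efficient algorithm of this kind would need new inequalities whose order and deficit both grow as a power of $n$.

The result is asymptotic. Our constants $\gamma$ and $\delta$ are small and give no estimate for instances of practical size. It remains open whether the bound can be raised to $2^{\Omega(n)}$, and whether it extends to formulations with additional variables, such as visiting times or flows.

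## References

[1] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2:19–51, 2006.

[2] E. Balas, M. Fischetti, and W.R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

[3] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere. Stabbing planes. In *Proceedings of ITCS*, 2018.

[4] J. Beardwood, J.H. Halton, and J.M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

[5] J.-F. Cordeau. A branch-and-cut algorithm for the dial-a-ride problem. *Operations Research*, 54:573–586, 2006.

[6] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Proceedings of CCC*, 2020.

[7] S.S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

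[8] I. Dumitrescu. Polyhedral results for the pickup and delivery travelling salesman problem. Technical Report CIRRELT-2008-07, 2008.

[9] I. Dumitrescu, S. Ropke, J.-F. Cordeau, and G. Laporte. The traveling salesman problem with pickup and delivery: polyhedral results and a branch-and-cut algorithm. *Mathematical Programming*, 121:269–305, 2010.

[10] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

[11] N. Fleming, D. Pankratov, T. Pitassi, and R. Robere. Random $\Theta(\log n)$-CNFs are hard for cutting planes. In *Proceedings of FOCS*, 2017.

[12] A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. *Random Structures & Algorithms*, 51:375–403, 2017.

[13] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *Proceedings of STOC*, 2018.

[14] M. Gläser and M.E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Proceedings of SODA*, 2024. arXiv:2308.04320.

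[15] M. Haimovich. On the asymptotic properties of Euclidean dial-a-ride routing. Working Paper OR 145-85, MIT Operations Research Center, 1985.

[16] A. Haken and S.A. Cook. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences*, 58:326–335, 1999.

[17] P. Hrubeš and P. Pudlák. Random formulas, monotone circuits, and interpolation. In *Proceedings of FOCS*, 2017.

[18] R.M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research*, 2:209–224, 1977.

[19] T. Pacheco, R. Martinelli, A. Subramanian, T.A.M. Toffolo, and T. Vidal. Exponential-size neighborhoods for the pickup-and-delivery traveling salesman problem. arXiv:2107.05189, 2021.

[20] W. Pegden and A. Sevekari. Comb inequalities for typical Euclidean TSP instances. arXiv:2012.00292, 2020.

[21] K.S. Ruland and E.Y. Rodin. The pickup and delivery problem: faces and branch-and-cut algorithm. *Computers and Mathematics with Applications*, 33(12):1–13, 1997.

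[22] D. Sokolov. Random $(\log n)$-CNF are hard for cutting planes (again). In *Proceedings of STOC*, 2024.

[23] D.M. Stein. An asymptotic, probabilistic analysis of a routing problem. *Mathematics of Operations Research*, 3:89–101, 1978.
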